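# Coordinated Attacks against Contextual Bandits: A Short Proof of the Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a contextual bandit with $S$ contexts and $A$ actions that is shared by polynomially many users, an $\alpha$-fraction of whom are adversarial. Kwon, Efroni, Caramanis and Mannor showed that learning an $\epsilon$-optimal policy takes roughly $\min(S,A)\,\alpha^2/\epsilon^2$ interactions per user. We give a one-page proof by a coupling and Markov's inequality. The algorithm is run on pure noise, and the few users whose noise contradicts a hidden policy are declared adversarial. The proof also improves $\alpha^2$ to $\alpha$, which matches the known upper bound up to one logarithm.

## 1 Introduction

A recommendation system learns quickly because it pools feedback from many users, and pooling exposes it to users who lie. Kwon et al. (2022) quantified this tension for contextual bandits. Their central result is that a small coalition of adversaries forces the system to interact many times with *each* user, even when users are plentiful.

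**Problem Setup.** There are $L$ users with known identifiers. At least $(1-\alpha)L$ of them are good and follow one common contextual bandit, while the others behave arbitrarily. The learner meets each user at most $N$ times and must output a policy that is $\epsilon$-optimal for the good users. Throughout, $m=\min(S,A)$.

**Goal of the Paper.** We want a simple proof of the lower bound of Kwon et al. (their Theorem 4.1):

> $(\star)$ Let $\alpha<1/3$, $L\le \mathrm{poly}(S,A,1/\epsilon)$, and fix $\beta>0$. With $N=O(m^{1-\beta}\alpha^2/\epsilon^2)$, no algorithm succeeds with probability above $2/3$ on all $\alpha$-corrupted systems.

Their proof (Appendix C.2 of their paper) takes $S$ and $A$ large and works under the standing assumptions

$$\alpha<1/6,\qquad L\le m^{O(1)},\qquad \epsilon\le 0.01\,\alpha/\log^{3/2}L. \tag{1}$$

Some assumptions of this kind must be read into $(\star)$. As we show in Section 4.3, it can fail when one parameter is exponential in another.

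**Main Results.**

- **A Short Proof:** We prove an explicit lower bound (Theorem 4.1) that gives $(\star)$ under conditions weaker than (1). The whole proof is in Sections 4.1 and 4.2.
- **The Right Power of $\alpha$:** The bound has $\alpha$ in place of $\alpha^2$, in the same model of rewards with bounded variance.
- **Two Complements:** Neither of our two side conditions can be dropped, and a small modification recovers the $\alpha^2$ bound for Bernoulli rewards. The main proof does not use these facts.

### 1.1 Comparison to Previous Work

**The Original Proof.** The only earlier proof of the factor $\min(S,A)$ that we know is that of Kwon et al. We keep their plan: hide a uniformly random policy, compare with a system whose rewards are pure noise, give each user a reward tape for the optimal actions, and show that no tape is read very far.

They build the adversary's tape distribution by truncating and normalizing a difference of product measures, and they estimate the error in total variation. They then apply Bernstein's inequality twice and finish with two reductions to Le Cam's testing bound. In our proof no distribution has to be built for the adversary, since the two systems coincide outside one rare event. A single counting argument bounds the probability of that event.

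**Untrusted Batches.** Two-point lower bounds of order $\alpha/\sqrt N$ for corrupted batches of size $N$ appear in Qiao & Valiant (2018) and Yin et al. (2018), and for bandits in Mitra et al. (2022). Zhu et al. (2023) obtain $\sqrt{\alpha/N}$ under bounded variance. These arguments do not give the factor $\min(S,A)$.

**Other Related Work.** Distributions with one rare large value are a standard source of lower bounds under moment assumptions; see, e.g., Bubeck et al. (2013). Applying Markov's inequality to a count of $k$-subsets is the method of Schmidt et al. (1995). Inequality (4) below is the binomial moment bound of Ahle (2022), and we include its short proof.

## 2 Preliminaries

We use the model of Kwon et al. A bandit instance consists of a distribution $\nu$ on the contexts $[S]$ and, for each context $s$ and action $a\in[A]$, a reward distribution with mean $\mu(s,a)\in[-1,1]$ and variance at most $1$. A policy $\pi$, possibly randomized, has value

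$$V^\pi=\sum_{s,a}\nu(s)\,\pi(a\mid s)\,\mu(s,a).$$

It is *$\epsilon$-optimal* if $\max_{\pi'}V^{\pi'}-V^\pi\le\epsilon$.

In round $t$, a user arrives and shows a context $s_t$, the algorithm picks an action $a_t$, and the user returns a reward. A good user draws the context and the reward afresh from the instance. An adversarial user may choose both freely, knowing the instance and the history. Our lower bound holds for every fixed arrival order in which each user appears at most $N$ times, such as round-robin.

**Definition 2.1.** An *$\alpha$-corrupted system* consists of an instance, a set of at most $\alpha L$ adversarial users, and their strategy. An algorithm *succeeds* if it outputs a policy that is $\epsilon$-optimal for the instance.

**Notation.** Logarithms are natural unless a base is shown. $B(p)$ is the Bernoulli distribution with mean $p$.

## 3 Warm Up: Rare Penalties

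Let $\Delta=10\epsilon\le 1$, and let $Q$ be the law of a reward that equals

$$-1/\Delta\ \text{ with probability }\Delta^2,\qquad 0\ \text{ otherwise.}$$

It has mean $-\Delta$ and variance $1-\Delta^2$, so the model allows it. We call the nonzero value a *penalty*.

Here is the idea for a single context. Suppose all arms pay according to $Q$, and single out one arm. If each user pulls that arm much fewer than $\alpha/\Delta^2$ times, then much less than an $\alpha$-fraction of the users ever see a penalty on it. The same data therefore have a second explanation: this arm always pays $0$, and those few users lied. This works for every arm, so the learner cannot tell which one is best.

With many contexts we single out a policy instead of an arm. The factor $m$ appears because only about one in $m$ of a user's rounds will agree with that policy.

## 4 Lower Bound

**Theorem 4.1.** *Let $S,A\ge2$, $0<\alpha<1/2$, $0<\epsilon\le1/10$, and $L\le(SA)^d$ for a real number $d\ge1$. Put*

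$$n=\Big\lceil\frac{\alpha}{2000\,\epsilon^2}\Big\rceil,\qquad M=\min\Big(A,\ \frac{S}{d\log S}\Big).$$

*There is a set of $\alpha$-corrupted systems with uniform contexts such that every algorithm with*

$$N\le\frac{nM}{1000\,L^{1/n}} \tag{2}$$

*succeeds with probability less than $2/3$ on one of them.*

Substituting parameters gives the form $(\star)$.

**Corollary 4.2.** *Fix $\beta\in(0,1]$ and $K>0$, and let $m$ be large in terms of $\beta$ and $K$. With $\alpha,\epsilon,n$ as above, suppose that*

$$\text{(a)}\ \ L\le m^{\beta n/3}\qquad\text{and}\qquad\text{(b)}\ \ L\le(SA)^{S^{\beta/3}}.$$

*Then the conclusion of Theorem 4.1 holds for all $N\le Km^{1-\beta}\alpha/\epsilon^2$, and in particular for all $N\le Km^{1-\beta}\alpha^2/\epsilon^2$.*

*Proof.* Take $d=S^{\beta/3}$. For large $m$ we have $M\ge m^{1-\beta/2}$, so the right side of (2) is at least $m^{1-5\beta/6}\alpha/(2\cdot10^6\epsilon^2)$. This exceeds $Km^{1-\beta}\alpha/\epsilon^2$ for large $m$. ∎

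The case $\beta>1$ follows from $\beta=1$. For large $m$, the assumptions (1) imply both conditions: the bound on $\epsilon$ gives $n\ge\log L$ and hence (a), and the bound on $L$ gives (b). More generally, for large $m$ both conditions hold for every $L\le\mathrm{poly}(S,A,1/\epsilon)$, provided that $\log(SA/\epsilon)\le\alpha/\epsilon^2$ and $\log(1/\epsilon)\le S^{\beta/3}$.

We prove Theorem 4.1 by running the algorithm twice on the same randomness. The first run sees only noise, and the second faces a corrupted system.

### 4.1 The Null Run

Fix an algorithm. Draw the following independently:

- a uniformly random map $\theta:[S]\to[A]$;
- uniform contexts $s_t$, and the algorithm's random seed;
- samples $Z_t\sim Q$, one for each round;
- a tape of samples $Y_{i,1},Y_{i,2},\ldots\sim Q$ for each user $i$.

Call round $t$ a *hit* if $a_t=\theta(s_t)$. In the *null run*, the $j$-th hit of user $i$ pays $Y_{i,j}$, and any other round $t$ pays $Z_t$. Whatever $\theta$ is, each reward is a previously unread sample of $Q$. Hence the transcript of the null run (contexts, actions, rewards and output) is **independent of $\theta$**.

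**Lemma 4.3.** *Under (2), the probability that some user has at least $n$ hits in the null run is at most $1/20$.*

*Proof.* Put

$$k=\min\big(n,\ 1+\lceil\log L\rceil\big),\qquad\lambda=\log(1+kA/S),\qquad q=\frac{k}{S\lambda}.$$

Fix $k$ distinct rounds, and let $D$ be the number of distinct contexts in them. Given the transcript, $\theta$ is still uniform, so these rounds are all hits with probability at most $A^{-D}$. This is exactly the conditional probability that $\theta$ maps all their contexts to action $1$. Now average over the transcript, and compute the probability of the latter event by conditioning on $\theta$ instead:

$$\mathbb P(\text{all $k$ rounds are hits})\le\mathbb E\big[(X/S)^k\big],\qquad X=|\theta^{-1}(1)|\sim\mathrm{Bin}(S,1/A). \tag{3}$$

The inequality $y\le e^{y-1}$, applied to $y=\lambda X/k$, gives

$$\mathbb E\big[(X/S)^k\big]\le q^ke^{-k}\,\mathbb E\big[e^{\lambda X}\big]=q^ke^{-k}(1+k/S)^S\le q^k. \tag{4}$$

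Next we check that $q\le13/M$. If $kA\le S$, then $\lambda\ge kA/(2S)$, so $q\le2/A$. Otherwise $\lambda\ge\log2$. Since $A/S\le e^\lambda$, we have $k\le3d\log(SA)\le3d(\lambda+2\log S)$, and therefore $Sq\le3d(1+2\log_2S)\le13\,d\log S$.

A user with at least $n$ hits has at least $\binom nk$ sets of $k$ rounds that are all hits. By Markov's inequality and (2)–(4), this happens to a given user with probability at most

$$\frac{\binom Nk q^k}{\binom nk}\le\Big(\frac{eNq}{n}\Big)^k\le\big(20L^{1/n}\big)^{-k}\le\frac1{20L}.$$

The last step holds both when $k=n$ and when $k\ge1+\log L$. Summing over the $L$ users proves the lemma. ∎

### 4.2 Proof of Theorem 4.1

Let $\mathcal B_\theta$ be the instance with uniform contexts in which action $\theta(s)$ always pays $0$ in context $s$, and every other action pays according to $Q$. A policy $\pi$ has suboptimality $\Delta(1-g)$ in $\mathcal B_\theta$, where $g=\frac1S\sum_s\pi(\theta(s)\mid s)$. So it is $\epsilon$-optimal exactly when $g\ge9/10$.

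The output of the null run is independent of $\theta$, so it has $\mathbb E[g]=1/A\le1/2$. By Markov's inequality,

$$\mathbb P(\text{the null output is $\epsilon$-optimal for }\mathcal B_\theta)\le5/9. \tag{5}$$

Let $J$ be the set of users with a penalty among the first $n-1$ entries of their tape. Then $\mathbb E|J|\le L(n-1)\Delta^2\le\alpha L/20$, so

$$\mathbb P(|J|\le\alpha L)\ge19/20. \tag{6}$$

The *planted run* uses the same randomness and rules as the null run, except that every hit of a user outside $J$ pays $0$.

Condition on $\theta$ and the tapes. This fixes $J$ and leaves the joint law of the contexts, the seed and the $Z_t$ unchanged. In the planted run, the users outside $J$ are then good users of $\mathcal B_\theta$, and the users in $J$ follow a permitted adversarial strategy. So whenever $|J|\le\alpha L$, the planted run is an interaction with an $\alpha$-corrupted system. These systems form the set in the theorem.

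Suppose no user has $n$ or more hits in the null run. Then the users outside $J$ read only zeros from their tapes, so the two runs coincide round by round. If the algorithm succeeded with probability at least $2/3$ on every system in the set, then (6), (5) and Lemma 4.3 would give

$$\frac23\cdot\frac{19}{20}\ \le\ \mathbb P(\text{the planted output is $\epsilon$-optimal for }\mathcal B_\theta)\ \le\ \frac59+\frac1{20}.$$

This says $114/180\le109/180$, a contradiction. ∎

### 4.3 Discussion

**Tightness in $\alpha$.** When $d=O(1)$ and $n\ge\log L$, the threshold (2) is $\Omega\big(m\alpha/(\epsilon^2\log m)\big)$. For $\alpha<1/3$ and $L=\Omega(SA\log(SA)/\alpha)$, Kwon et al. give an algorithm with $N=O(m\alpha/\epsilon^2)$. They attributed the gap between $\alpha^2$ and $\alpha$ to the difference between Bernoulli and bounded-variance rewards. Theorem 4.1 shows that $\alpha$ is the correct dependence under bounded variance.

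**Bernoulli Rewards.** Statement $(\star)$ allows any rewards of variance at most $1$, but the original hard instances are Bernoulli. Lemma 4.3 holds for every law $Q$ and every positive integer $n$, so our argument recovers this feature too (Appendix A.1).

**Proposition 4.4.** *For $\epsilon\le1/20$, Theorem 4.1 holds with all rewards in $\{0,1\}$ if $n$ is replaced by $\big\lceil\alpha^2/(2\cdot10^6\,\epsilon^2\log(100L))\big\rceil$.*

Under (1) we have $d=O(1)$ and $L^{1/n}=O(1)$, so the threshold becomes $\Omega\big(m\alpha^2/(\epsilon^2\log^2m)\big)$.

**The Side Conditions.** Kwon et al. observe that with far more than $A^S$ users, every policy can be evaluated separately. The next statement, proved in Appendix A.2, extends their observation.

**Proposition 4.5.** *Let $S,A\ge2$ and $\alpha\le1/3$, and let each user arrive $N=\lceil80/\epsilon^2\rceil$ times. If $L\ge2000\,A^{\min(S,N)}S\log A$, then some algorithm succeeds with probability at least $9/10$ on every $\alpha$-corrupted system.*

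Fix $\alpha=1/4$ and $\beta=1/2$, and let $A\to\infty$. In both examples below, $L\le\mathrm{poly}(S,A,1/\epsilon)$, yet $N=o(m^{1-\beta}\alpha^2/\epsilon^2)$ suffices by Proposition 4.5.

- Take $\epsilon=1/10$, $S=A^{8000}$ and $L=S^3$. Here (b) holds and (a) fails.
- Take $S=A$, $\epsilon=A^{-A}$ and $L=\epsilon^{-2}$. Here (a) holds and (b) fails.

Thus $(\star)$ is false with no side conditions at all, and neither condition of Corollary 4.2 can be deleted.

## 5 Future Work

We have not determined the exact range of $L$ in which $(\star)$ holds, since there is room between conditions (a) and (b) and the examples above. Our results also leave open whether $\tilde O(m\alpha^2/\epsilon^2)$ interactions per user suffice for bounded rewards. Finally, the coupling uses little of the bandit structure, and it may extend to Markov decision processes with adversarial users.

## A Deferred Proofs for Section 4.3

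### A.1 Proof of Proposition 4.4

The extra step is a coupling form of the mixture idea in Qiao & Valiant (2018) and in Lemma 4.2 of Kwon et al. (2022).

Let $Q=B(1/2)$, $P=B(1/2+\Delta)$, $\gamma=\alpha/20$ and $r=n-1$. The new value of $n$ gives $r\Delta^2\le\gamma^2/(50\log(100L))$. For $x\in\{0,1\}^r$, put $W(x)=4\Delta\sum_j(x_j-\frac12)$, and let $G=\{x:W(x)\le\gamma\}$. Since

$$\frac{P^{\otimes r}(x)}{Q^{\otimes r}(x)}=\prod_j\Big(1+4\Delta\big(x_j-\tfrac12\big)\Big)\le e^{W(x)}$$

and $(1-\gamma)e^\gamma\le1$, the measure $R=Q^{\otimes r}-(1-\gamma)P^{\otimes r}|_G$ is nonnegative. Under $P^{\otimes r}$, the mean of $W$ is $4r\Delta^2\le\gamma/2$. Hoeffding's inequality gives

$$P^{\otimes r}(G^c)\le\exp\Big(-\frac{\gamma^2}{32r\Delta^2}\Big)\le\frac1{100L}.$$

(If $r=0$, then $G^c$ is empty.)

Put each user in $J$ independently with probability $\gamma$, and give each user an independent tape $U_i$ of samples from $P$. If $i\notin J$ and the first $r$ entries of $U_i$ lie in $G$, copy them to the start of $Y_i$. The remaining case has probability equal to the total mass of $R$; in that case draw the first $r$ entries of $Y_i$ from $R$ normalized. Complete $Y_i$ with fresh samples of $Q$. All the $Y_{i,j}$ are then independent with law $Q$, so Lemma 4.3 and (5) apply to the null run.

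Now let the optimal actions of $\mathcal B_\theta$ pay according to $P$, so that the gap is still $\Delta$. In the planted run, a user $i\notin J$ reads $U_i$ on hits. Conditionally on $\theta$, $J$ and $(Y_i)_{i\in J}$, these users are good users of $\mathcal B_\theta$. Inequality (6) still holds, because $\mathbb E|J|=\alpha L/20$.

The two runs coincide unless some user has at least $n$ hits in the null run or some $U_i$ starts outside $G$. Since $\frac59+\frac1{20}+\frac1{100}<\frac23\cdot\frac{19}{20}$, the proof ends as in Section 4.2. ∎

### A.2 Proof of Proposition 4.5

We associate a group of users with each deterministic policy $\pi$.

- If $S\le N$, play an independent, uniformly random deterministic policy with each user. The group of $\pi$ consists of the users who received $\pi$.
- If $S>N$, play a fresh uniform action in every round. The group of $\pi$ consists of the users whose $N$ actions all agree with $\pi$.

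Fix $\pi$. In both cases, whatever contexts are shown, users join its group independently with probability $p=A^{-\min(S,N)}$. Given that a good user joins, its rewards are i.i.d. with mean $V^\pi$ and variance at most $2$. By Chebyshev's inequality, its average reward is within $\epsilon/2$ of $V^\pi$ with probability at least $9/10$. Call such a good member *accurate*.

The size of the group is binomial with mean $pL$. The number of accurate members is binomial with mean at least $0.6\,pL$. By Chernoff bounds, except with probability $2e^{-pL/480}$, the group has fewer than $1.1\,pL$ members and at least $0.55\,pL$ accurate ones. In that case the median of the members' average rewards is within $\epsilon/2$ of $V^\pi$.

Since $2A^Se^{-pL/480}\le1/10$, this holds for all $A^S$ policies at once with probability at least $9/10$. The policy with the largest median is then $\epsilon$-optimal. ∎
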